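\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\barx}{\overline{x}}
\newcommand{\barp}{\overline{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof.\/} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof of a Convergence Criterion\\ for Monotone I/O Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Sontag observed that a monotone system under negative feedback is globally
convergent if an extended system, made of two copies of it, has bounded
solutions and a unique steady state. This note proves the observation for
arbitrary proper cones in $\R^n$ by monotone iteration, with no topological
fixed point theorem and no comparison theorem for the closed loop. The state
space is closed and convex, and its bounded subsets are assumed to have upper
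and lower bounds in it. An example shows that the last assumption cannot be
omitted.
\end{abstract}

\section*{Introduction}

Let
\begin{equation}\label{open}
\dot x=f(x,u),\qquad y=h(x)
\end{equation}
be a finite-dimensional monotone control system whose output map reverses
order. The small-gain theorems of~\cite{AS,ES} give conditions under which all
solutions of the negative feedback loop
\begin{equation}\label{loop}
\dot x=f(x,h(x))
\end{equation}
tend to one point. Sontag~\cite{S} traced such results to a criterion
involving the extended closed loop
\begin{equation}\label{ext}
\dot x=f(x,h(z)),\qquad \dot z=f(z,h(x))\,.
\end{equation}
The criterion says that~(\ref{loop}) is globally convergent if~(\ref{ext}) has
bounded solutions and just one steady state. (The state space is closed and
convex, and we assume that its bounded subsets are order bounded in it; see~(R)
below.) Doubling the variables in this way goes back to Gouz\'e~\cite{G} and
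Cosner~\cite{C}, and the method is developed further in~\cite{ESS}.

The proof in~\cite{S} notes that~(\ref{ext}) is monotone, and then quotes the
convergence theorems of Jiang~\cite{J} and Dancer~\cite{D}. The difficulty lies
in the quoted results: when $f$ does not depend on $u$, the criterion is itself
the assertion that a monotone system with bounded solutions and one steady
state is globally convergent. We know of two kinds of proof of this assertion.
\begin{itemize}
\item
{\em Proofs that use suprema.\/} The solution starting at the supremum of a
limit set is increasing, and so converges; see~\cite{J,DAS}. This is short and
elementary, but for general cones the supremum need not exist.
\item
{\em Dancer's proof, for general cones.\/} One finds three limit sets
$A_0\le A_1\le A_2$, and applies the Brouwer--Schauder theorem to the set of
points between $A_0$ and $A_2$; see~\cite{D} and the exposition in~\cite{HS}.
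\end{itemize}

We show here that convergence of monotone sequences is enough for general cones
too. Dancer's proof is the closest to ours, and we borrow from it the ordered
limit sets and the convex sets between them. There are two changes.

First, we continue the chain of limit sets until its steps become linearly
dependent. This yields an inequality with which two monotone iterations, one up
and one down, take the place of Brouwer's theorem. We have not seen this step
elsewhere. Second, we compare limit sets only with solutions whose inputs are
held constant, a device familiar from~\cite{AS}. Every comparison is then an
instance of the hypothesis on~(\ref{open}), and there is no need to show
that~(\ref{ext}) is monotone, or even to assume that its solutions are unique.

The simplification concerns the whole argument, including the results on which
it rests. A reader who takes Brouwer's theorem for granted can cite it in place
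of the first change, and when suprema exist the proofs that use them remain
shorter.

\section*{Definitions and Assumptions}

The setting is that of~\cite{S}. Each of $\R^n$ and $\R^m$ is ordered by a
proper cone, that is, a closed convex cone containing no line. The sets
$X\subseteq\R^n$ and $U\subseteq\R^m$ are closed and convex, and the maps
$f:X\times U\to\R^n$ and $h:X\to U$ are continuous. For each initial state in
$X$ and each continuous input with values in $U$, the equation $\dot x=f(x,u)$
has a unique maximal forward solution, which stays in $X$. The system is
{\em monotone\/}: if the initial states and the inputs of two solutions satisfy
$x(0)\le x'(0)$ and $u(\cdot)\le u'(\cdot)$, then $x(t)\le x'(t)$ while both
exist. The output map is {\em anti-monotone\/}: $h(x)\ge h(x')$ whenever
$x\le x'$.

Two more hypotheses are in force:
\begin{itemize}
\item[(B)] All solutions of~(\ref{ext}) are bounded in forward time.
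\item[(R)] Each bounded subset of $X$ lies in a rectangle
$\{x: x_-\le x\le x_+\}$ with $x_-,x_+\in X$.
\end{itemize}
Property~(R) holds if $X$ is an order interval, or if the cone has nonempty
interior and $X$ is $\R^n$ or the cone itself.

In~\cite{S}, property~(R) is introduced during the discussion of~(B), and is
not repeated in the statement of the criterion. Without it the criterion is
false. Order $\R^3$ by the cone $x_3\ge(x_1^2+x_2^2)^{1/2}$, and take
\[
X=\{x_3=0\},\qquad U=\R,\qquad f(x,u)=(-x_2,x_1,0),\qquad h=0\,.
\]
The flow consists of rotations that preserve the cone. All the other hypotheses
hold, and the origin is the only steady state of~(\ref{ext}), yet every nonzero
solution of~(\ref{loop}) goes around a circle.

As in~\cite{S}, we order $Y=X\times X$, and the space $\R^{2n}$ containing it,
by
\[
(x,z)\le(x',z')\quad\Leftrightarrow\quad x\le x'\ \mbox{ and }\ z\ge z'\,.
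\]
An inequality involving sets is meant to hold for all of their elements.
By~(R), every bounded subset of $Y$ has an upper bound $(x_+,x_-)\in Y$.
Because the cone is proper and the dimension is finite, order intervals are
compact. A monotone sequence in a compact set converges, since any two of its
cluster points lie below each other.

We regard~(\ref{ext}) as the result of setting $w=p$ in the system
\begin{equation}\label{G}
\dot p=G(p,w):=\bigl(f(x,h(w_2)),\,f(z,h(w_1))\bigr),
\end{equation}
with state $p=(x,z)\in Y$ and input $w=(w_1,w_2)\in Y$. Thus~(\ref{ext}) reads
$\dot p=F(p):=G(p,p)$. The system~(\ref{G}) consists of two uncoupled copies
of~(\ref{open}), and $w\le w'$ implies $h(w_2)\le h(w_2')$ and
$h(w_1)\ge h(w_1')$. Hence {\em the system~(\ref{G}) is monotone.\/}

Let $T_tp$ be the solution of~(\ref{G}) at time $t$, with initial state $p$ and
with the input {\em held at the constant value\/} $p$. It is defined at least
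for small $t\ge0$, it is monotone in $p$, and
\begin{equation}\label{euler}
T_tp=p+tF(p)+o(t)\qquad\mbox{as } t\downarrow0\,.
\end{equation}

We use two basic facts about equations with continuous right-hand sides.
Neither involves an order.

The first is Nagumo's form of the Peano existence theorem~\cite{N}, which is
proved with Euler polygons. {\em Let $F$ be continuous on a closed set $P$,
with ${\rm dist}(p+tF(p),P)=o(t)$ as $t\downarrow0$ for each $p\in P$. Then each
point of $P$ is the initial state of a solution of $\dot p=F(p)$ that stays in
$P$, and is either unbounded or defined for all $t\ge0$.\/} By~(\ref{euler}),
this applies to any closed $P\subseteq Y$ that the maps $T_t$ preserve.
Taking for $P$ the set $Y$ and its diagonal, we see that bounded solutions
of~(\ref{ext}) and~(\ref{loop}) can always be continued. By~(B), their maximal
solutions are therefore defined for all $t\ge0$.

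The second concerns {\em limit sets\/}, by which we mean $\omega$-limit sets of
solutions of~(\ref{ext}). These are nonempty and compact, by~(B). {\em If $A$ is
a limit set, $a\in A$ and $t>0$, then~(\ref{ext}) has a solution
$\gamma:[0,t]\to A$ with $\gamma(t)=a$.\/} Indeed, if $A$ is the limit set of
$p(\cdot)$ and $p(t_j)\to a$ with $t_j\to\infty$, the Arzel\`a--Ascoli theorem
gives $\gamma$ as a subsequential limit of the translates $p(t_j-t+\cdot)$.

\section*{The Observation}

We prove the following, under the assumptions just listed, including (B)
and~(R).
\begin{quotation}
\noindent
{\bf Theorem.} {\em Every limit set lies below some steady state
of~(\ref{ext}). If there is only one steady state, then it has the form
$(\barx,\barx)$, all solutions of~(\ref{ext}) converge to it, and all solutions
of $\dot x=f(x,h(x))$ converge to $\barx$.}
\end{quotation}

The first step is to use limit sets as barriers.

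\begin{lemma}\label{barrier}
Let $A$ be a limit set. Where defined, the maps $T_t$ preserve the sets
$\{p\in Y:A\le p\}$ and $\{p\in Y:p\le A\}$. Moreover, $A\le A'$ for some limit
set $A'$.
\end{lemma}

\pf
Let $A\le p$ and $a\in A$, and take a solution $\gamma:[0,t]\to A$
of~(\ref{ext}) ending at $a$. Then $\gamma$ solves~(\ref{G}) with initial state
$\gamma(0)\le p$ and input $\gamma(\cdot)\le p$, so $a\le T_tp$. The case
$p\le A$ is the same with the inequalities reversed. The set
$\{p\in Y:A\le p\}$ is closed, and nonempty by~(R). By Nagumo's theorem and~(B),
it contains a solution of~(\ref{ext}) defined for all $t\ge0$, and hence a limit
set $A'$.
\epf

The second step is a fixed point lemma. A continuous monotone self-map $R$ of a
compact set has a fixed point as soon as some $p$ satisfies $p\le Rp$ or
$p\ge Rp$, because the iterates of $p$ then form a monotone sequence. We call
this {\em monotone iteration\/}, and apply it to averages of a map with a
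constant. (Such averages are a standard tool for nonexpansive maps;
see~\cite{H}.)

\begin{lemma}\label{fixed}
Let $S$ be compact and convex, and let $T:S\to S$ be continuous and monotone.
Suppose that there are $b,c\in S$ and $0<\theta<1$ with
\begin{equation}\label{room}
c\le(1-\theta)p+\theta b\qquad\mbox{for all } p\in S\,.
\end{equation}
Then $T$ has a fixed point.
\end{lemma}

\pf
Call $\eps\in(0,1]$ {\em good\/} if $p=(1-\eps)Tp+\eps c$ for some $p\in S$.
Clearly $1$ is good. Suppose that $\eps$ is good, with solution $p$, and put
$\delta=\theta\eps$. Applying~(\ref{room}) to the point $Tp$ gives
\[
p\le(1-\delta)Tp+\delta b\,.
\]
By monotone iteration, there is $q\in S$ with $q=(1-\delta)Tq+\delta b$.
Applying~(\ref{room}) to the point $b$ gives $c\le b$, so
\[
q\ge(1-\delta)Tq+\delta c\,.
\]
By monotone iteration again, $\delta$ is good. Thus every power $\theta^j$ is
good, and any cluster point of the corresponding solutions is fixed by $T$.
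\epf

\noindent{\em Proof of the theorem.\/}
Let $A_0$ be a limit set, and put $N=2n$. Lemma~\ref{barrier} provides limit
sets
\[
A_0\le A_1\le\cdots\le A_{N+2}\,.
\]
Pick points $a_j\in A_j$. The $N+1$ vectors $d_j=a_{j+1}-a_j\ge0$, for
$0\le j\le N$, are linearly dependent in $\R^N$. So some $d_k$ is a linear
combination of the later ones (the empty combination if $k=N$). If $M>0$ exceeds
all the coefficients, then
\[
a_{k+1}-a_k\;\le\;M(d_{k+1}+\cdots+d_N)\;=\;M(a_{N+1}-a_{k+1})\,.
\]
With $c=a_{k+1}$, $b=a_{N+1}$ and $\theta=M/(M+1)$, this says that
$c\le(1-\theta)a_k+\theta b$. The compact convex set
\[
S=\{p\in Y: A_k\le p\le A_{N+2}\}
\]
contains $b$ and $c$ and lies above $a_k$. It therefore satisfies~(\ref{room}).

By Lemma~\ref{barrier}, the curve $t\mapsto T_tp$ cannot leave $S$ if it starts
there, so it exists for all $t\ge0$. The map $T_t:S\to S$ is monotone. It is
also continuous, because $G$ is continuous and solutions of~(\ref{G}) with
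constant input are unique. For each $t>0$, Lemma~\ref{fixed} gives a fixed point
$p_t\in S$ of $T_t$, and so
\[
\frac1t\int_0^tG(T_sp_t,p_t)\,ds=0\,.
\]
Let $t\to0$ along a sequence for which $p_t$ tends to some $\barp\in S$. Since
$|T_sp_t-p_t|\le s\max_{S\times S}|G|$, we obtain $F(\barp)=0$. As
$A_0\le\barp$, the first assertion is proved.

Now suppose that $\barp$ is the only steady state. The exchange
$\sigma(x,z)=(z,x)$ takes solutions of~(\ref{ext}) to solutions, so
$\sigma\barp=\barp$, that is, $\barp=(\barx,\barx)$. If $A$ is a limit set, so
is $\sigma A$, and both lie below $\barp$. Since $\sigma$ reverses the order,
$\barp\le A\le\barp$. Thus every solution of~(\ref{ext}), being bounded,
converges to $\barp$. Finally, if $x(t)$ solves~(\ref{loop}), then $(x(t),x(t))$
solves~(\ref{ext}), and so $x(t)\to\barx$.
\epf

\section*{Concluding Remarks}

The long chain of limit sets is what makes the fixed point problem elementary.
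For a set known only to lie between two compact sets, monotonicity may be of no
help. Order the points $(v,r,s)\in\R^d\times\R\times\R$ by the cone
$s\ge\max\{|v|,|r|\}$. The points above both of $(0,\pm1,-1)$ and below both of
$(0,\pm1,1)$ form the ball $\{(v,0,0):|v|\le1\}$. No two distinct points of this
ball are comparable, so all of its self-maps are monotone. Thus
Lemma~\ref{fixed} without~(\ref{room}) would contain Brouwer's theorem, even for
sets of this form. (Monotone iteration of perturbed maps is also combined with a
count of dimensions in~\cite{LZ}, for a different problem.)

Hypothesis~(R) was used only to give each limit set an upper bound in $Y$, and
the theorem holds with this weaker hypothesis in its place. The weaker
hypothesis is also necessary for global convergence of~(\ref{ext}), since a
single point is its own upper bound.

Delays in the feedback, which are also discussed in~\cite{S}, can be treated by
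the same lemmas. Keep all the assumptions, including uniqueness of the steady
state, and let $x$ be a {\em bounded\/} solution in $X$ of
$\dot x(t)=f(x(t),h(x(t-r)))$ for $t\ge0$, with $r>0$. Let $A$ be the set of
limit points of $(x(t),x(t))$. Taking limits of translates as before, we find
that each point of $A$ is reached, in any prescribed time, by a solution
of~(\ref{G}) whose state and input both stay in $A$. This and the boundedness of
$A$ are all that the proof of Lemma~\ref{barrier} needs. Hence $A$ lies below a
limit set, which by the theorem is $\{(\barx,\barx)\}$. But
$(\xi,\xi)\le(\barx,\barx)$ means that $\xi=\barx$, so $x(t)\to\barx$.

\begin{thebibliography}{99}

\bibitem{AS}
D. Angeli and E.D. Sontag, Monotone control systems,
{\em IEEE Trans. Automat. Control\/} 48 (2003), 1684--1698.

\bibitem{C}
C. Cosner, Comparison principles for systems that embed in cooperative systems,
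with applications to diffusive Lotka--Volterra models,
{\em Dynam. Contin. Discrete Impuls. Systems\/} 3 (1997), 283--303.

\bibitem{D}
E.N. Dancer, Some remarks on a boundedness assumption for monotone dynamical
systems, {\em Proc. Amer. Math. Soc.\/} 126 (1998), 801--807.

\bibitem{DAS}
P. De Leenheer, D. Angeli and E.D. Sontag, Monotone chemical reaction networks,
{\em J. Math. Chem.\/} 41 (2007), 295--314.

\bibitem{ESS}
G.A. Enciso, H.L. Smith and E.D. Sontag, Nonmonotone systems decomposable into
monotone systems with negative feedback,
{\em J. Differential Equations\/} 224 (2006), 205--227.

\bibitem{ES}
G.A. Enciso and E.D. Sontag, Global attractivity, I/O monotone small-gain
theorems, and biological delay systems,
{\em Discrete Contin. Dyn. Syst.\/} 14 (2006), 549--578.

\bibitem{G}
J.-L. Gouz\'e, A criterion of global convergence to equilibrium for
differential systems. Application to Lotka--Volterra systems,
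INRIA Research Report 894, 1988.

\bibitem{H}
B. Halpern, Fixed points of nonexpanding maps,
{\em Bull. Amer. Math. Soc.\/} 73 (1967), 957--961.

\bibitem{HS}
M.W. Hirsch and H.L. Smith, Monotone maps: a review,
{\em J. Difference Equ. Appl.\/} 11 (2005), 379--398.

\bibitem{J}
J.F. Jiang, On the global stability of cooperative systems,
{\em Bull. London Math. Soc.\/} 26 (1994), 455--458.

\bibitem{LZ}
Y. Lu and L. Zhang, Continuity of the cone spectral radius in finite dimensions
and on Banach lattices, arXiv:2612.41643.

\bibitem{N}
M. Nagumo, \"Uber die Lage der Integralkurven gew\"ohnlicher
Differentialgleichungen,
{\em Proc. Phys.-Math. Soc. Japan\/} 24 (1942), 551--559.

\bibitem{S}
E.D. Sontag, A remark on monotone I/O systems, arXiv:math/0503311, 2005.

\end{thebibliography}

\end{document}
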